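# An inexact-restoration method for bilevel programs whose lower level solutions may jump

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimistic bilevel programs whose lower level is a nonconvex constrained problem that must be solved globally. The data are smooth, the lower level feasible sets are bounded, and the active constraint gradients are linearly independent at lower level solutions. We give a restoration method all of whose limit points are feasible. A limit point is B-stationary for the bilevel problem itself if it is *stable*, meaning that the bilevel feasible set has the Aubin property there under linear, quadratic and right-hand side perturbations of the lower level. Stability allows jumps of the solution map, singular Hessians and failure of strict complementarity. For semialgebraic or analytic data, it holds at every feasible point after almost every small perturbation. If all feasible points are stable, an $\varepsilon$-stationary point is found in $O(\varepsilon^{-2})$ iterations, with $O(\varepsilon^{-2-12\nu})$ global lower level computations up to logarithmic factors. Both stationarity results require the input $\nu$ to bound the number of biactive constraints at solutions where the strong second-order condition fails. The number of lower level variables is always such a bound.

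**Keywords** Bilevel programming · Inexact restoration · Nonconvex lower level · B-stationarity · Complexity

## 1 Introduction

We consider the problem

$$
\underset{x,y}{\text{Minimize}}\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in S(x)=\operatorname*{argmin}_{y'}\{f(x,y') : h(x,y')=0,\ y'\ge0\}. \tag{1}
$$

Here $X\subset\mathbb R^n$ is a compact box, $y\in\mathbb R^m$, and $h$ takes values in $\mathbb R^p$. The set $S(x)$ consists of global minimizers, and no convexity is assumed. We write $G$ for the feasible set of (1), $h_y$ for the Jacobian of $h$ in $y$, and $|\cdot|$ for the Euclidean norm. The following hypotheses hold throughout.

**H1.** $\nabla F$ is locally Lipschitz, and $f,h$ are of class $C^4$.

**H2.** The lower level problem is feasible for every $x\in X$. For every $t$, the set $\{(x,y):x\in X,\ y\ge0,\ |h(x,y)|\le t\}$ is bounded.

**H3.** At every $(x,y)\in G$, the columns of $h_y(x,y)$ corresponding to positive components of $y$ span $\mathbb R^p$.

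H3 is the linear independence constraint qualification (LICQ) at lower level solutions.

Andreani, Castro, Chela, Friedlander and Santos [1] adapted the inexact-restoration method of [13] to (1). Their main result, Theorem 4.3, gives limit points that satisfy the approximate gradient projection (AGP) condition [14] for the KKT reformulation of (1). It needs each restoration step to be bounded by a multiple of the KKT residual (their assumption A6). They obtain this bound from LICQ, second-order sufficiency and strict complementarity (A7–A9). They leave open whether another feasibility measure could make strict complementarity unnecessary.

A nonconvex lower level raises a further difficulty. Where $S$ jumps, no continuous residual that vanishes on $G$ can control $\operatorname{dist}(y,S(x))$, with any exponent. Moreover, as Mirrlees [15] observed, a solution of (1) need not be stationary for the KKT reformulation. Both things happen in Example 5.1.

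Later work provides complexity bounds for inexact restoration [6], sequential conditions adapted to complementarity constraints [2], and methods that reach B-stationary points of such constraints [4, 17]. Applied to (1), these address the KKT reformulation.

For nonconvex lower levels, the closest results we know are the following.

- Lin, Xu and Ye [12] treat lower level constraints independent of $x$. They use a calmness condition or solve a relaxed problem.
- Bolte, Le, Pauwels and Vaiter [5] follow branches of local minimizers under a parametric Morse condition.
- Yang, Jiang and Yue [21] prove almost sure Clarke stationarity and complexity bounds. They allow a discontinuous $S$, but need a fixed lower level feasible set and a locally Lipschitz function $x\mapsto\min_{y\in S(x)}F(x,y)$.
- Optimality conditions at jumps are derived in [3]. The generic structure of $G$ and generic partial calmness are studied for $n=1$ in [10, 11].

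Our main result is Theorem 4.2. It replaces A6 by a stability property of $G$, and it replaces AGP for the reformulation by B-stationarity for (1), with a complexity bound. Stability follows from A7–A9 when the lower level solution is unique. It is also compatible with jumps in both $S$ and the upper level value, and with simultaneous failure of strict complementarity and the strong second-order condition. For semialgebraic or analytic data it is generic in every dimension. We know of no earlier convergence and complexity theorem for (1) that covers these cases.

The algorithm differs from that of [1], and it has a price. We need $C^4$ lower level data, where [1] needs Lipschitz second derivatives. Evaluating our feasibility measure is a global problem in $m$ variables, which we assume is solved exactly. The constants in our bounds depend on the problem and are not explicit.

Several ingredients have precedents. Freezing the follower's decision to obtain a convex problem for the leader goes back to Grossman and Hart [8]. Our conclusion is the proximal stationarity obtained for projected gradient methods in [18]. Genericity is a direct application of Ioffe's Sard theorem [9].

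Section 2 introduces stability and the feasibility measure. Section 3 describes the algorithm, and Section 4 contains the convergence theory. Examples and conclusions are in Sections 5 and 6.

## 2 Restoration and the feasibility measure

An inexact-restoration method alternates between improving the objective in a model of the feasible set and recovering feasibility. As in [1], we recover feasibility by solving the lower level problem with $x$ fixed. Near a jump this can move $y$ a long way. We prevent this by steering the minimization phase towards points at which $y$ is optimal with a small quadratic margin.

For $\pi=(a,b,e)\in\mathbb R\times\mathbb R^m\times\mathbb R^p$, define

$$
S_\pi(x)=\operatorname*{argmin}_{y'}\{f(x,y')+b^Ty'+a|y'|^2 : h(x,y')=e,\ y'\ge0\},
$$

and let $G_\pi=\{(x,y):x\in X,\ y\in S_\pi(x)\}$. Thus $G_0=G$.

**Lemma 2.1** *There is $\bar\pi>0$ such that, for $|\pi|\le\bar\pi$ and $x\in X$, the set $S_\pi(x)$ is nonempty and LICQ holds at its points. The set $\{(\pi,x,y):|\pi|\le\bar\pi,\ (x,y)\in G_\pi\}$ is compact. On it, the multiplier of the equality constraints is a locally Lipschitz function of $(\pi,x,y)$.*

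*Proof* Suppose that LICQ holds at some $y^\circ\in S_\pi(x)$, and let $(\pi^k,x^k)\to(\pi,x)$. The implicit function theorem gives feasible points of the problems $(\pi^k,x^k)$ that converge to $y^\circ$. By H2 these problems have uniformly bounded solutions for large $k$. Passing to the limit in the optimality inequality shows that limits of these solutions belong to $S_\pi(x)$.

Taking $\pi=0$, we find that $G$ is compact. We also find that, for small $\pi$, all the sets $S_\pi(x)$ are nonempty and $G_\pi$ lies in any prescribed neighborhood of $G$. LICQ persists near $G$, so the first paragraph applies to every small $\pi$ and gives compactness. Finally, the multiplier locally solves a nonsingular linear system with smooth coefficients. □

Let $\mathcal F_\pi$ be the set of triples $s=(x,y,\mu)$ such that $(x,y)\in G_\pi$ and $\mu$ is the corresponding multiplier. Put $\mathcal F=\mathcal F_0$. We regard $F$ as a function of $s$ that does not depend on $\mu$.

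**Definition 2.2** A point $(x^*,y^*)\in G$, or its triple $s^*\in\mathcal F$, is *stable* if there are $\beta_0>0$ and a neighborhood $W$ of $(x^*,y^*)$ such that

$$
\operatorname{dist}((x,y),G_{\pi'})\le\beta_0|\pi-\pi'|
$$

for all $\pi,\pi'$ near $0$ and all $(x,y)\in G_\pi\cap W$.

This is the Aubin property of $\pi\mapsto G_\pi$. The nearby point of $G_{\pi'}$ may have a different $x$, which is why jumps are allowed. By Lemma 2.1, the property carries over to $\pi\mapsto\mathcal F_\pi$, with a larger $\beta_0$.

Now let $s=(x,y,\mu)$ be any triple with $x\in X$ and $y\ge0$. Put $I=\{i:y_i=0\}$, let $J$ be its complement, and define

$$
\ell(s)=f(x,y)+\mu^Th(x,y),\qquad \gamma(s)=\nabla_y\ell(s),\qquad c(s)=(h(x,y),\gamma_J(s)).
$$

A *competitor* of $s$ is a vector $y'\ge0$, $y'\ne y$, with $h(x,y')=h(x,y)$. Writing $u=y'-y$, so that $u_I\ge0$, set

$$
N(s,y')=\ell(x,y',\mu)-\ell(s)-\gamma_J(s)^Tu_J,\qquad D(s,y')=\sum_{i\in I}u_i+|u|^2 .
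$$

For a competitor, $N=f(x,y')-f(x,y)-\gamma_J^Tu_J$. Taylor's formula also gives

$$
N(s,y')=\gamma_I(s)^Tu_I+\int_0^1(1-t)\,u^T\nabla^2_{yy}\ell(x,y+tu,\mu)\,u\,dt. \tag{2}
$$

For a margin $\sigma\ge0$, define

$$
\theta_\sigma(s)=\max\Big\{0,\ \sup_{y'}\frac{\sigma|u|^2-N(s,y')}{D(s,y')}\Big\},\qquad v_\sigma(s)=|c(s)|+\theta_\sigma(s), \tag{3}
$$

where the supremum is over competitors. By (2) and H2, $v_\sigma(s)$ is bounded when $s$ and $\sigma$ are bounded.

Expanding $|y'|^2$ about $y$ shows that, for $\tau\ge0$,

$$
\theta_\sigma(s)\le\tau\iff y\in S_\pi(x), \tag{4}
$$

where $\pi$ is given by

$$
a=\tau-\sigma,\qquad b_i=\tau\ \ (i\in I),\qquad b_J=-\gamma_J(s)-2(\tau-\sigma)y_J,\qquad e=h(x,y). \tag{5}
$$

In that case $\mu$ is a multiplier of the perturbed problem. So $\theta_\sigma$ is the threshold of a one-parameter family of perturbed lower level problems. The definitions also give

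$$
v_0\le v_\sigma,\qquad v_\sigma(s)=0\ \Rightarrow\ s\in\mathcal F,\qquad s\in\mathcal F\ \Rightarrow\ v_\sigma(s)\le\sigma. \tag{6}
$$

## 3 Description of the algorithm

The algorithm uses two tools.

An *$\varepsilon$-restoration at $x$* is a triple $(x,y,\mu)$ with $y\ge0$ that lies within distance $\varepsilon^2$ of some $(x,\bar y,\bar\mu)\in\mathcal F$. The solver may approximate any global minimizer. It need not select the one that is best for $F$.

The second tool is a method $\mathcal M$ for convex minimization from function values [16, 19]. Given a continuous convex function $q$ on a box and $\eta\in(0,1)$, it returns a point whose value is at most $\min q+\eta(\max q-\min q)$. The number of evaluations is bounded by a polynomial in the dimension and $\log(1/\eta)$. We always stop $\mathcal M$ within this budget. If $q$ is not convex, it may return any point of the box.

**Algorithm 3.1** Choose $\nu\in\{0,\dots,m\}$ and $x^0\in X$. Set $\varepsilon_0=1/2$, and let $z^0$ be an $\varepsilon_0$-restoration at $x^0$.

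At iteration $k$, write $z=z^k=(x,y,\mu)$, $\varepsilon=\varepsilon_k$, $\sigma=\varepsilon^2$ and $\kappa=\varepsilon^{12}$. Perform Steps 1–3 for each $\delta\in\{1/2,1/4,\dots,\varepsilon\}$, and then perform Step 4.

**Step 1. Trust region and cells.** Put
$$
L=\{j:y_j>2\delta\},\qquad A=\{j\notin L:\gamma_j(z)>\delta\},
$$
and let $B$ contain the remaining indices. Let $T$ be the box of triples $(x',y',\mu')$ such that $x'\in X$, $y'_A=0$, $y'_B\in[0,\delta]^B$, and each coordinate of $(x',y'_L,\mu')$ is within $\delta$ of the corresponding coordinate of $z$.

A *coarse cell* is obtained from $T$ by imposing, for each $j\in B$, either $y'_j=0$ or $y'_j\ge\kappa$. If $|B|\le\nu$, use also the *fine cells*, obtained by fixing each $y'_j$, $j\in B$, at a multiple of $\kappa$.

**Step 2. Minimization phase.** On each cell, apply $\mathcal M$ with $\eta=\varepsilon^6$ to
$$
q(s)=\nabla F(z)^T(s-z)+\frac{|s-z|^2}{\delta^2}+\frac{v_\sigma(s)}{\delta}. \tag{7}
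$$
Let $s^{k,\delta}$ be a returned point with the least value of $q$.

**Step 3. Restoration phase.** Compute an $\varepsilon$-restoration $z^{k,\delta}$ at the $x$-component of $s^{k,\delta}$.

**Step 4. Acceptance.** Let $z^+$ be a point with the least value of $F$ among the $z^{k,\delta}$.

- If $F(z^+)\le F(z)-\varepsilon^2$, set $z^{k+1}=z^+$ and $\varepsilon_{k+1}=\varepsilon$.
- Otherwise the iteration is *null*. Set $\varepsilon_{k+1}=\varepsilon/2$, and let $z^{k+1}$ be an $\varepsilon_{k+1}$-restoration at $x$ with $|z^{k+1}-z|\le2\varepsilon^2$.

### 3.1 Well-definiteness of the algorithm

The cells are nonempty boxes, $q$ is finite on them, and restorations exist by Lemma 2.1. At a null iteration it suffices to refine the approximation of the point of $\mathcal F$ that $z$ already approximates. Hence every iteration can be completed under H1–H3 alone.

Iteration $k$ uses $O(\log(1/\varepsilon_k))$ radii and restorations. For each radius there are at most $2^m+(2\varepsilon_k^{-12})^\nu$ cells.

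## 4 Convergence results

### 4.1 Feasibility

**Theorem 4.1** *The sequence $\{z^k\}$ is bounded, $\varepsilon_k\to0$, $\{F(z^k)\}$ converges, and every limit point belongs to $\mathcal F$. For $\varepsilon\in(0,1/2]$, a null iteration with $\varepsilon_k\le\varepsilon$ occurs within $O(\varepsilon^{-2})$ iterations.*

*Proof* We have $\operatorname{dist}(z^k,\mathcal F)\le\varepsilon_k^2$, so the iterates stay in a compact set. Let $\Delta$ be the oscillation of $F$ on that set. While the tolerance has a given value $\varepsilon_k$, at most $\Delta/\varepsilon_k^2$ iterations occur before a null one. Hence $\varepsilon_k\to0$, limit points are in $\mathcal F$, and a geometric sum gives the iteration count.

The value of $F$ can increase only at null iterations, and then by $O(\varepsilon_k^2)$. These increases are summable, so $\{F(z^k)\}$ converges. □

### 4.2 Optimality

Let $s\in\mathcal F$. An index $j$ is *biactive* if $y_j=\gamma_j(s)=0$. The *strong second-order condition* (SSOC) requires $\nabla^2_{yy}\ell(s)$ to be positive definite on

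$$
\{u:\ h_y(x,y)u=0,\ \ u_j=0\text{ whenever }\gamma_j(s)>0\}.
$$

Put $\deg(s)=0$ if SSOC holds. Otherwise let $\deg(s)$ be the number of biactive indices. Thus $\deg(s)\le m$ always, and $\deg(s)=0$ if either SSOC or strict complementarity holds.

**Theorem 4.2** *Assume H1–H3, and let $\{z^k\}$ be generated by Algorithm 3.1.*

1. *If $s^*$ is a stable limit point with $\deg(s^*)\le\nu$, there is $K$ such that*
$$
F(x,y)\ge F(x^*,y^*)-K|(x,y)-(x^*,y^*)|^2\qquad\text{for all }(x,y)\in G. \tag{8}
$$
*In particular, $(x^*,y^*)$ is B-stationary: $\nabla F(x^*,y^*)^Td\ge0$ for every $d$ in the Bouligand tangent cone of $G$ at that point.*

2. *If every $s\in\mathcal F$ is stable and has $\deg(s)\le\nu$, there is $K$ such that, at every null iteration,*
$$
\operatorname{dist}(z^k,\mathcal F)\le\varepsilon_k^2,\qquad F(s)\ge F(z^k)-K|s-z^k|^2-K\varepsilon_k^2\quad\text{for all }s\in\mathcal F. \tag{9}
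$$
*Such an iterate with $\varepsilon_k\le\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations. This takes $O(\varepsilon^{-2}\log(1/\varepsilon))$ restorations and, up to a power of $\log(1/\varepsilon)$, $O(\varepsilon^{-2-12\nu})$ evaluations of $v_\sigma$.*

Condition (9) is our notion of $\varepsilon_k$-stationarity. To interpret it, let $\tilde s$ minimize $F+2K|\cdot-z^k|^2$ over $\mathcal F$. Comparing with the point of $\mathcal F$ nearest to $z^k$ and using (9) gives $|\tilde s-z^k|=O(\varepsilon_k)$. Hence $\nabla F(\tilde s)^Td\ge-O(\varepsilon_k)|d|$ for every direction $d$ tangent to $\mathcal F$ at $\tilde s$.

The proof rests on four lemmas. Fix $s^*\in\mathcal F$, put

$$
L=\{j:y_j^*>0\},\qquad A=\{j:\gamma_j(s^*)>0\},
$$

and let $B$ be the set of biactive indices. We work in

$$
U=\{s:\ x\in X,\ y\ge0,\ y_A=0,\ |s-s^*|\le\rho\},\qquad 0\le\sigma\le\sigma_0\le1 .
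$$

The numbers $\rho,\sigma_0>0$ are decreased finitely many times below. The letter $C$ denotes constants that depend only on $s^*$ and the data. By complementarity, $U$ contains all points of $\mathcal F$ near $s^*$.

*Charts.* By H3, each $y^\circ\in S(x^*)$ has a set $E$ of $p$ indices with $y_E^\circ>0$ whose columns in $h_y(x^*,y^\circ)$ are independent. Near $(x,e,y')=(x^*,0,y^\circ)$, the equation $h(x,y')=e$ is equivalent to

$$
y'_E=\phi(x,e,y'_{E^c}),
$$

where $\phi$ is $C^4$ and has positive components. Finitely many such charts cover the compact set $S(x^*)$. So there is $r_0>0$ such that, for each $y^\circ\in S(x^*)$, one of them is valid for $|y'-y^\circ|\le2r_0$ and $(x,e)$ near $(x^*,0)$. For $y^\circ=y^*$ we fix one chart, which has $E\subset L$. We also require $2r_0<y_j^*$ for $j\in L$, and choose $\rho$ small relative to $r_0$.

*Three kinds of competitors.* A competitor $y'$ of $s\in U$ is

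- *close* if $|y'-y^*|\le r_0$;
- *tied* if it is not close and $\operatorname{dist}(y',S(x^*))\le r_0$;
- *remote* otherwise.

For small $\rho$ and $\sigma_0$, remote competitors satisfy $N-\sigma|u|^2>0$ and play no role in (3). Indeed, if this failed along a sequence with $s\to s^*$ and $\sigma\to0$, then $\gamma_J(s)\to0$, because $J\cap A=\emptyset$. A limit of the competitors would be feasible at $x^*$ with objective value at most $f(x^*,y^*)$. It would then belong to $S(x^*)$, a contradiction.

*Necessary conditions.* LICQ holds at every $s\in U$. By (4), the first- and second-order necessary conditions for problem (5), with $\tau=\theta_\sigma(s)$, give

$$
\gamma_i(s)+\tau\ge0\quad(i\in I),\qquad \tfrac12d^T\nabla^2_{yy}\ell(s)d+(\tau-\sigma)|d|^2\ge0\quad\text{if }d_I=0,\ h_y(x,y)d=0. \tag{10}
$$

The first lemma identifies the sets on which the minimization phase is convex.

**Lemma 4.3** *The function $v_\sigma$ is $C$-Lipschitz, and $v_\sigma+C|\cdot|^2$ is convex, on each of the following sets $P$:*

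*(i) the points of $U$ with a prescribed value of $y_B$;*

*(ii) if SSOC holds at $s^*$, the points of $U$ with a prescribed zero set $I$.*

*Proof* In both cases $P$ is convex and $I$ is constant on it. The map $c$ is smooth on $P$, so $|c|$ has the required properties. It suffices to write $\theta_\sigma$ on $P$ as a supremum of functions whose first and second derivatives are bounded by $C$.

Take $s\in P$ and a tied or close competitor $y'$. We extend $y'$ to a competitor of every $\tilde s=(\tilde x,\tilde y,\tilde\mu)\in P$. The quotient in (3) then becomes a function of $\tilde s$ that is at most $\theta_\sigma(\tilde s)$ and takes the given value at $s$.

If $y'$ is tied, keep $y'_{E^c}$ fixed and replace $y'_E$ by $\phi(\tilde x,h(\tilde x,\tilde y),y'_{E^c})$. This gives a competitor of $\tilde s$ at distance at least $r_0/2$ from $\tilde y$. The denominator is bounded away from zero, so the quotient has bounded first and second derivatives. This works in both cases.

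Suppose that $y'$ is close and we are in case (i). Keep $w=u_{E^c}$ fixed. It is nonzero, since $w=0$ would force $y'=y$. Define

$$
u_E(\tilde s)=\phi\big(\tilde x,h(\tilde x,\tilde y),\tilde y_{E^c}+w\big)-\tilde y_E .
$$

The components of $\tilde y+u(\tilde s)$ outside $L$ equal those of $y'$, and those in $L$ are positive. So $\tilde y+u(\tilde s)$ is a competitor of $\tilde s$.

The expression for $u_E$ vanishes identically in $\tilde s$ when $w=0$. Hence $u(\tilde s)$ and its first two derivatives are $O(|w|)$, while $u_I$ is constant. Put $D_0=\sum_{i\in I}u_i+|w|^2$. By (2) and H1, the functions $N$, $|u|^2$, $D$ and their first two derivatives in $\tilde s$ are $O(D_0)$. Since $D\ge D_0$, the quotient has uniformly bounded first and second derivatives. Adding the zero function to the family proves (i).

In case (ii), SSOC gives $\alpha,M>0$ such that, for all $u$,

$$
\tfrac12u^T\nabla^2_{yy}\ell(s^*)u\ge2\alpha|u|^2-M\big(|h_y(x^*,y^*)u|^2+|u_A|^2\big).
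$$

A close competitor satisfies $|h_y(x^*,y^*)u|\le Cr_0|u|$ and $|u_A|^2\le2r_0\sum_{i\in A}u_i$. Choose $r_0$ small enough at the outset, and take $\sigma_0\le\alpha$. Then (2) and the positivity of $\gamma_A$ give

$$
N-\sigma|u|^2\ \ge\ \gamma_I^Tu_I-M|u_A|^2\ \ge\sum_{i\in I\setminus A}\gamma_i(s)u_i .
$$

Thus close competitors contribute at most $\max\{0,\max_{i\in I}(-\gamma_i)\}$ to (3). By (10), $\theta_\sigma\ge-\gamma_i$ for $i\in I$. Therefore $\theta_\sigma$ is the supremum of $0$, the functions $-\gamma_i$ for $i\in I$, and the functions obtained from tied competitors. □

The next lemma controls the error made by restricting $y_B$ to the cells.

**Lemma 4.4** *Let $s,\hat s\in U$ have the same $x$, the same $\mu$ and the same zero set $I$. If $|y-\hat y|\le\omega\le1$, then*

$$
v_\sigma(s)\le v_\sigma(\hat s)+C\sqrt\omega .
$$

*Proof* Clearly $|c(s)|\le|c(\hat s)|+C\omega$. Put $\tau=\theta_\sigma(\hat s)\le C$ and

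$$
\Lambda(s,y')=N(s,y')-\sigma|u|^2+\tau D(s,y').
$$

We must show that $\Lambda(s,y')\ge-C\sqrt\omega\,D(s,y')$ for every close or tied competitor $y'$ of $s$. Let $r=|u|$.

Suppose first that $r\le\sqrt\omega$. Since $h(x,y+u)=h(x,y)$, we have $|h_y(x,\hat y)u|\le C(\omega+r)r$. Set the components of $u$ in $I$ to zero, and correct those in the set $E\subset L$ of the chart at $y^*$. This produces $d$ with $d_I=0$, $h_y(x,\hat y)d=0$, $|d|\le Cr$ and

$$
|u-d|\le C\Big(\sum_{i\in I}u_i+(\omega+r)r\Big).
$$

Apply (10) at $\hat s$ to $d$, and use (2). We obtain

$$
\Lambda(s,y')\ge-C\omega\sum_{i\in I}u_i-Cr|u-d|-C(\omega+r)r^2\ge-C(\omega+r)D(s,y'),
$$

which suffices.

Suppose now that $r>\sqrt\omega$. In the chart of $y'$, change $y'_E$ by $O(\omega)$ to obtain $y''\ge0$ with $h(x,y'')=h(x,\hat y)$. The choice of $\tau$ gives $\Lambda(\hat s,y'')\ge0$. We claim that

$$
|\Lambda(s,y')-\Lambda(\hat s,y'')|\le C\omega r. \tag{11}
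$$

If $y'$ is tied, $r$ is bounded below, and (11) follows from Lipschitz continuity. If $y'$ is close, only components in $J$ of $y$ and $y'$ change. The corresponding partial gradients of $\Lambda$ are

$$
\nabla_{y'_J}\Lambda=\gamma_J(x,y',\mu)-\gamma_J(s)+2(\tau-\sigma)u_J,\qquad
\nabla_{y_J}\Lambda=-\nabla^2_{y_Jy_J}\ell(s)u_J-2(\tau-\sigma)u_J .
$$

Both are $O(r)$ along the segment joining the two pairs, because $\omega\le r$. This proves (11). Finally, $\omega r\le\sqrt\omega\,r^2\le\sqrt\omega\,D$. □

Stability gives an error bound in which $x$ is allowed to move.

**Lemma 4.5** *Let $s^*$ be stable. If $s\in U$ and $v_\sigma(s)$ is small enough, uniformly in $\sigma$, there is $s'\in\mathcal F$ with*

$$
v_\sigma(s')=0,\qquad |s'-s|\le Cv_\sigma(s).
$$

*Proof* Let $\pi^0$ be given by (5) with $\tau=\theta_\sigma(s)$. Then $s^0=s$ belongs to $\mathcal F_{\pi^0}$. Recursively, put $\pi^{j+1}=(-\sigma,2\sigma y^j,0)$ and use stability to choose $s^{j+1}\in\mathcal F_{\pi^{j+1}}$ with

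$$
|s^{j+1}-s^j|\le\beta_0|\pi^{j+1}-\pi^j|.
$$

Formula (5) gives $|\pi^1-\pi^0|\le Cv_\sigma(s)$. For $j\ge1$ we have $|\pi^{j+1}-\pi^j|=2\sigma|y^j-y^{j-1}|$. If $4\beta_0\sigma_0\le1$, each step is therefore at most half the preceding one. For small $\rho$, $\sigma_0$ and $v_\sigma(s)$, the recursion stays where stability applies. It converges to a point $s'=(x',y',\mu')$ with $|s'-s|\le Cv_\sigma(s)$.

By Lemma 2.1, $s'\in\mathcal F_{\pi'}$ for $\pi'=(-\sigma,2\sigma y',0)$. The KKT conditions of that problem give $c(s')=0$. Then $\pi'$ is exactly (5) at $s'$ with $\tau=0$, so $\theta_\sigma(s')=0$. By (6), $s'\in\mathcal F$. □

A positive margin then makes restoration with fixed $x$ safe.

**Lemma 4.6** *If $s\in U$ and $\sigma>0$, every $\bar y\in S(x)$ satisfies $|\bar y-y|\le C\sqrt{v_\sigma(s)/\sigma}$.*

*Proof* Write $v=v_\sigma(s)$, which is bounded on $U$. The chart at $y^*$ gives a feasible lower level point within $C|h(x,y)|\le Cv$ of $y$. Hence $f(x,\bar y)\le f(x,y)+Cv$.

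By Lemma 2.1, $\bar y$ is near $S(x^*)$. Its chart gives $y'\ge0$ with $h(x,y')=h(x,y)$ and $|y'-\bar y|\le Cv$. Either $y'=y$, or $y'$ is a competitor and

$$
\sigma|y'-y|^2\le f(x,y')-f(x,y)-\gamma_J^Tu_J+\theta_\sigma(s)D(s,y')\le Cv .
$$

The triangle inequality finishes the proof. □

We now combine the four lemmas.

**Proposition 4.7** *Let $s^*\in\mathcal F$ be stable, with $\deg(s^*)\le\nu$. There are a radius $\delta\in\{1/2,1/4,\dots\}$, an open ball $V$ centered at $s^*$, and constants $K$ and $\bar\varepsilon\in(0,\delta]$ such that, whenever $z^k\in V$ and $\varepsilon_k\le\bar\varepsilon$,*

$$
F(z^{k,\delta})\le F(\hat s)+K|\hat s-z^k|^2+K\varepsilon_k^2\qquad\text{for all }\hat s\in\mathcal F\cap V. \tag{12}
$$

*Proof* Constants $C$ do not depend on $\delta$, while constants $K$ may. We choose $\delta$ small, let $V$ have radius $\delta^2/2$, and then choose $\bar\varepsilon$ small. Write $z=z^k$, $\varepsilon=\varepsilon_k$ and $\bar s=s^{k,\delta}$.

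For small $\delta$, the sets $L,A,B$ of Step 1 coincide with those of $s^*$, and $\mathcal F\cap V\subset T\subset U$. If SSOC holds, Lemma 4.3(ii) makes $q$ continuous and convex on every coarse cell, provided $\delta\le1/C$. Otherwise $|B|\le\nu$, and Lemma 4.3(i) does the same on every fine cell.

Given $s\in T$, round each component of $y_B$ up to a multiple of $\kappa$. The zero set is unchanged, and the new point lies in both a fine cell and a coarse cell. By Lemma 4.4, $q$ increases by at most $K\sqrt\kappa=K\varepsilon^6$. Since $q$ is bounded on $T$, the guarantee of $\mathcal M$ gives

$$
q(\bar s)\le q(s)+K\varepsilon^6\qquad\text{for all }s\in T. \tag{13}
$$

Take $s=s^*$ in (13) and use (6). For small $\bar\varepsilon$ we obtain $q(\bar s)\le C\delta^2$. By (7), this implies

$$
|\bar s-z|\le C\delta^2,\qquad v_\sigma(\bar s)\le C\delta^3 .
$$

Lemma 4.5 now gives $s'\in\mathcal F$ with $v_\sigma(s')=0$ and $|s'-\bar s|\le Cv_\sigma(\bar s)$. Thus $|s'-z|\le C\delta^2$, and $s'\in T$ for small $\delta$. On the segment from $\bar s$ to $s'$, the gradient of the first two terms of (7) is bounded by $C$. Consequently,

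$$
q(s')\le q(\bar s)+(C-1/\delta)\,v_\sigma(\bar s)\le q(\bar s)-v_\sigma(\bar s)
$$

for small $\delta$. Comparing with (13) yields $v_\sigma(\bar s)\le K\varepsilon^6$.

Since $\sigma=\varepsilon^2$, Lemma 4.6 puts every global lower level solution at the $x$-component of $\bar s$ within $K\varepsilon^2$ of its $y$-component. Hence $F(z^{k,\delta})\le F(\bar s)+K\varepsilon^2$. For small $\delta$, Lipschitz continuity of $\nabla F$ gives $F(\bar s)\le F(z)+q(\bar s)$. Therefore

$$
F(z^{k,\delta})\le F(z)+q(\bar s)+K\varepsilon^2. \tag{14}
$$

For $\hat s\in\mathcal F\cap V$, (13) and (6) give

$$
q(\bar s)\le\nabla F(z)^T(\hat s-z)+\frac{|\hat s-z|^2}{\delta^2}+K\varepsilon^2 .
$$

Substituting in (14) and using Lipschitz continuity of $\nabla F$ once more proves (12). □

*Proof of Theorem 4.2* Whether or not iteration $k$ is null, Step 4 gives

$$
F(z^{k+1})\le F(z^{k,\delta})+O(\varepsilon_k^2)
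$$

for every radius used. Combine this with (12), and pass to the limit along a subsequence with $z^k\to s^*$. By Theorem 4.1, $F(z^{k+1})\to F(s^*)$ and $\varepsilon_k\to0$. Hence

$$
F(s^*)\le F(\hat s)+K|\hat s-s^*|^2\qquad\text{for all }\hat s\in\mathcal F\cap V.
$$

The multiplier is locally Lipschitz on $G$, so (8) holds near $(x^*,y^*)$. Since $F$ is bounded on $G$, it holds on all of $G$ with a larger $K$. This proves item 1.

For item 2, cover $\mathcal F$ by finitely many open balls, each concentric with a ball $V$ of Proposition 4.7 and of half its radius. When $\varepsilon_k$ is small, $z^k$ lies in one of them. At a null iteration $F(z^k)<F(z^{k,\delta})+\varepsilon_k^2$, so (12) gives (9) for $s\in\mathcal F\cap V$.

Points outside $V$ are at a distance from $z^k$ that is bounded below, and they are covered by increasing $K$. The finitely many larger values of $\varepsilon_k$ are covered in the same way. The counts follow from Theorem 4.1 and Section 3.1. □

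**Remark 4.8** Stability can be replaced by an analogue of assumption A6 of [1]. Suppose that the restoration satisfies

$$
|z^{k,\delta}-s^{k,\delta}|\le\beta v_0(s^{k,\delta})+\varepsilon_k^2
$$

whenever $s^{k,\delta}$ is near $s^*$. Then $F(z^{k,\delta})\le F(\bar s)+Cv_\sigma(\bar s)+C\varepsilon^2$, which gives (14) directly for small $\delta$. Stability was used only to reach (14), so Theorem 4.2 holds under this alternative as well.

### 4.3 Sufficient conditions for stability

**Proposition 4.9** *If $S(x^*)=\{y^*\}$ and SSOC holds at $s^*$, then $s^*$ is stable.*

*Proof* Robinson [20, Theorems 2.1 and 4.1] shows that, under LICQ and SSOC, the KKT system has a locally unique solution that is Lipschitz in the parameters. By Lemma 2.1, for $(\pi,x)$ near $(0,x^*)$, all global minimizers and their multipliers lie in the neighborhood of uniqueness. So $S_\pi(x)$ is a singleton that is Lipschitz in $\pi$, and Definition 2.2 holds without moving $x$. □

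Assumptions A8 and A9 of [1] together imply SSOC. With a unique lower level solution, Theorem 4.2 therefore applies to that setting with $\nu=0$. It still applies with $\nu=0$ if strict complementarity is dropped and SSOC is kept.

In these cases (8) also implies AGP. The feasible set of the KKT reformulation coincides locally with $\mathcal F$, after adjoining $\gamma(s)$. Thus $s^*$ locally minimizes $F+K|\cdot-s^*|^2$ on it and satisfies AGP for that objective [14]. The gradient of the added term vanishes at $s^*$ and projections are nonexpansive, so AGP holds for $F$.

**Theorem 4.10** *In addition to H1–H3, suppose that $f,h$ are semialgebraic, or that they are real analytic. For almost every $\pi$ with $|\pi|<\bar\pi$, the bilevel problem with lower level solution map $S_\pi$ satisfies H1–H3, and all its feasible points are stable. With $\nu=m$, every limit point of Algorithm 3.1 for that problem is feasible and B-stationary, and item 2 of Theorem 4.2 holds.*

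*Proof* The perturbed problem satisfies H1–H3 by Lemma 2.1. Consider the set-valued map

$$
\Psi(x,y)=\{\pi:\ |\pi|\le\bar\pi,\ (x,y)\in G_\pi\}.
$$

Its graph is compact by Lemma 2.1. By H2, its definition involves $f$ and $h$ only on a compact box. The graph is therefore semialgebraic or globally subanalytic, and in either case definable in an o-minimal structure.

Ioffe's theorem [9] states that, for a definable set-valued map with closed graph, the values at which it fails to be metrically regular at some preimage form a null set. Metric regularity of $\Psi$ is equivalent to the Aubin property of its inverse $\pi\mapsto G_\pi$ [7, Section 3E]. Since perturbations add, the Aubin property at $\pi$ is stability for the problem perturbed by $\pi$. Theorems 4.1 and 4.2 complete the proof. □

Theorem 4.10 concerns the perturbed problem. It makes no stationarity claim at an unstable point of the original problem.

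## 5 Examples

In both examples $h(x,y)=y_1+y_2-1$, and H1–H3 hold.

**Example 5.1** Let $X=[-1/2,1/2]$, $f=y_1y_2+xy_1$ and $F=x+2y_1$. For small $\pi$, the perturbed objective is strictly concave on the feasible segment. Comparing the endpoints gives

$$
G_\pi=\big([b_2-b_1,\tfrac12]\times\{(0,1+e)\}\big)\ \cup\ \big([-\tfrac12,b_2-b_1]\times\{(1+e,0)\}\big).
$$

Every feasible point is stable and strictly complementary, so Theorem 4.2 applies with $\nu=0$.

The solution is $x=0$, $y=(0,1)$. The function $\min_{y\in S(x)}F(x,y)$ jumps there, which excludes the setting of [21]. For $x<0$, the point $(0,1)$ is still a lower level KKT point, although $S(x)=\{(1,0)\}$. Hence the KKT reformulation has a feasible descent direction at the solution, and a global restoration violates assumption A6 of [1]. More generally, as $x\uparrow0$, any continuous residual vanishing on $G$ tends to zero at $(x,(0,1))$, while $\operatorname{dist}((0,1),S(x))=\sqrt2$.

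**Example 5.2** Let $X=[-1/2,1/2]^2$ and $f=y_1^3+x_1y_1^2+x_2y_1$. At $x=0$, $y=(0,1)$, both strict complementarity and SSOC fail, and the degree is $1$. Jumps accumulate at this point: for $x=(-2t,t^2)$ with small $t>0$, we have $f=y_1(y_1-t)^2$, with minimizers $y_1=0$ and $y_1=t$.

Substitute $y_2=1+e-y_1$ in the perturbed problem. Up to a constant, the perturbation replaces $x$ by

$$
x+\big(2a,\ b_1-b_2-2a(1+e)\big).
$$

Near the point in question, $G_\pi$ is thus a translate of $G$ by a vector that is smooth in $\pi$. The point is stable, and item 1 of Theorem 4.2 applies to it with $\nu=1$.

## 6 Conclusions and future research

Under H1–H3 and stability, restoration with fixed $x$ leads to B-stationary points of a bilevel program even when the lower level solution jumps. The feasibility measure (3) removes the need for strict complementarity and for an error bound at fixed $x$. If every feasible point is stable and satisfies either strict complementarity or SSOC, the number of global lower level computations is $O(\varepsilon^{-2})$ up to logarithmic factors.

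The method has not been implemented, and the exponent $12\nu$ has not been optimized. We do not know whether the fine cells can be avoided when both conditions fail. Weakening H3 and allowing nonlinear upper level constraints also remain open.

## References

1. Andreani, R., Castro, S.L.C., Chela, J.L., Friedlander, A., Santos, S.A.: An inexact-restoration method for nonlinear bilevel programming problems. Comput. Optim. Appl. **43**, 307–328 (2009)
2. Andreani, R., Haeser, G., Secchin, L.D., Silva, P.J.S.: New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences. SIAM J. Optim. **29**, 3201–3230 (2019)
3. Bai, K., Yao, W., Ye, J.J., Zhang, J.: Directional first order approach for a class of bilevel programs. arXiv:2602.22573 (2026)
4. Birgin, E.G., Martínez, J.M.: A telescopic method with guaranteed B-stationarity for partitioned cardinality and complementarity constraints. arXiv:2611.00897 (2026)
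5. Bolte, J., Le, Q.-T., Pauwels, E., Vaiter, S.: Bilevel gradient methods and the Morse parametric qualification condition. arXiv:2502.09074 (2025)
6. Bueno, L.F., Martínez, J.M.: On the complexity of an inexact restoration method for constrained optimization. SIAM J. Optim. **30**, 80–101 (2020)
7. Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, 2nd edn. Springer, New York (2014)
8. Grossman, S.J., Hart, O.D.: An analysis of the principal-agent problem. Econometrica **51**, 7–45 (1983)
9. Ioffe, A.D.: A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. **335**, 882–901 (2007)
10. Jongen, H.Th., Shikhman, V.: Bilevel optimization: on the structure of the feasible set. Math. Program. **136**, 65–89 (2012)
11. Ke, R., Yao, W., Ye, J.J., Zhang, J.: Generic property of the partial calmness condition for bilevel programming problems. SIAM J. Optim. **32**, 604–634 (2022)
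12. Lin, G.-H., Xu, M., Ye, J.J.: On solving simple bilevel programs with a nonconvex lower level program. Math. Program. **144**, 277–305 (2014)
13. Martínez, J.M.: Inexact-restoration method with Lagrangian tangent decrease and new merit function for nonlinear programming. J. Optim. Theory Appl. **111**, 39–58 (2001)
14. Martínez, J.M., Svaiter, B.F.: A practical optimality condition without constraint qualifications for nonlinear programming. J. Optim. Theory Appl. **118**, 117–133 (2003)
15. Mirrlees, J.A.: The theory of moral hazard and unobservable behaviour: Part I. Rev. Econ. Stud. **66**, 3–21 (1999)
16. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester (1983)
17. Nurkanović, A., Leyffer, S.: A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. Preprint (2025)
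18. Olikier, G., Waldspurger, I.: Projected gradient descent accumulates at Bouligand stationary points. SIAM J. Optim. **35** (2025)
19. Protasov, V.Yu.: Algorithms for approximate calculation of the minimum of a convex function from its values. Math. Notes **59**, 69–74 (1996)
20. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
21. Yang, Z., Jiang, R., Yue, M.-C.: Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051 (2026)
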